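\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\xs}{\tilde x^*}
\newcommand{\prox}{\mathbf{prox}}

\begin{document}

\title{A Single-Agent Proof of Linear Convergence for Resilient
Decentralized Optimization with Gradient Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm penalties limit the harm that Byzantine agents can do in decentralized
optimization, and gradient sketching reduces variance without sampling data.
Hu, Chen, Li, Han, and Huang combine the two in \textit{RED-SEGA}. Their main
theorem gives linear convergence to an error ball over time-varying networks.
Its proof constructs edge subgradients for a penalized problem and carries the
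reliable and the Byzantine penalty terms through a Lyapunov computation.
This paper gives a simpler proof that deals with one agent at a time. All
messages together move an agent by a bounded distance, so one triangle
inequality removes the network before any expectation is taken. Adding the two
step-size conditions then controls the sketch. The proof is self-contained,
keeps the rate and the whole step-size range, and yields a bound for each agent
that holds for arbitrary graphs and any penalty parameter. One constant in the
original statement differs from the one that its proof derives. We obtain the
derived constant in all cases, and the printed constant whenever each weight
matrix has largest eigenvalue at least $1/4$. An example shows that the printed
constant can fail for small weights.
\end{abstract}

\section{Introduction}\label{intro}

\subsection{Literature Review}
\IEEEPARstart{D}{ecentralized} optimization lets a group of agents minimize the
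sum of their private objectives by talking only to their neighbors. If the
agents average what they receive, a single Byzantine agent can steer them
anywhere. One remedy replaces averaging by the subgradient of a norm penalty,
which is bounded whatever the message. Ben-Ameur, Bianchi, and Jakubowicz
\cite{BBJ} use this device for robust consensus. It is carried over to
server-based learning in \cite{RSA}, and to stochastic optimization over static
and time-varying networks in \cite{PLL1}. Variance reduction by data sampling is
added in \textit{BRAVO} \cite{PLL2} and, for composite objectives, in
\textit{Prox-DBRO-VR} \cite{DBRO}.

A second line of work reduces variance by sampling directions. Hanzely,
Mishchenko, and Richt\'arik \cite{SEGA} introduce \textit{SEGA}, which learns
the gradient from random linear measurements, and prove its linear convergence
for a single agent. A general framework that includes \textit{SEGA} appears in
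\cite{GHR}. Hu et al.\ \cite{Hu} join the two lines in \textit{RED-SEGA}. Their
main result \cite[Theorem~2]{Hu} is linear convergence to an error ball under a
constant step-size. Theirs is the only earlier proof of it that we know.

\subsection{Motivations and Challenges}
The proof in \cite{Hu} treats \textit{RED-SEGA} as a method for a penalized
problem on the whole network. It first solves a linear system in the incidence
matrix, by a pseudo-inverse, to find an optimal subgradient on every edge. It
then expands the squared distance to the resulting fixed point. The expansion
mixes sketching noise, reliable messages, and Byzantine messages, which are
separated again by two lemmas and repeated use of Young's inequality.

However, the final error ball charges for reliable neighbors at least as much as
for Byzantine ones. This suggests that the proof need not tell them apart, or
look at the network at all. The difficulty is to discard this much information
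without losing the rate, the step-size range, or the constants.

\subsection{Contributions}
This paper makes three contributions.
\begin{enumerate}
\item We prove the main theorem of \cite{Hu} by a three-step argument about a
single agent. It needs no edge subgradients and no optimality condition for the
penalized problem, and no penalty term enters an inner product or an
expectation. The only outside facts used are two textbook properties of the
proximal mapping.
\item The argument gives more than the original. Theorem~\ref{T2} bounds each
agent separately, for any penalty parameter and any sequence of graphs. The
theorem of \cite{Hu} follows by summation (Corollary~\ref{C1}), with its first
error constant halved.
\item We correct the second error constant of \cite{Hu}. As printed, it makes
the statement false for small weight matrices (Remark~\ref{Rconst} and
Section~\ref{example}).
\end{enumerate}

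\subsection{Organization}
Section~\ref{prelim} fixes the setting, and Section~\ref{algo} recalls the
algorithm. Section~\ref{theory} states the results, Section~\ref{example} gives
the counterexample, and Section~\ref{concl} concludes. Complete proofs follow
in the Supplementary Material.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}
Table~\ref{Tab1} lists the notation.
\begin{table}[!h]
\centering
\caption{Basic notation.}\label{Tab1}
\begin{tabular}{ll}
\toprule
\textbf{Symbols} & \textbf{Definitions}\\
\midrule
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ & Euclidean inner product and norm\\
$\|\cdot\|_p$ & $\ell_p$-norm, for a fixed $p\in[1,\infty]$\\
$\langle y,z\rangle_W$, $\|z\|_W^2$ & $y^\top Wz$ and $z^\top Wz$\\
$\lambda_{\min}$, $\lambda_{\max}$ & smallest and largest eigenvalue\\
$X\preceq Y$ & $Y-X$ is positive semidefinite\\
$C_p$ & $n^{\max\{0,\,1/2-1/p\}}$, so that $C_p\ge1$ and
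        $\|z\|\le C_p\|z\|_p$ on $\mathbb{R}^n$\\
\bottomrule
\end{tabular}
\end{table}

For a closed proper convex function $r$, a matrix $W\succ0$, and $\alpha>0$, let
\[
\prox^W_{\alpha,r}\{z\}:=\arg\min_y\Big\{r(y)+\frac1{2\alpha}\|y-z\|_W^2\Big\}.
\]
This map is nonexpansive in $\|\cdot\|_W$, and $y=\prox^W_{\alpha,r}\{z\}$ if
and only if $W(z-y)/\alpha\in\partial r(y)$ \cite{Moreau}.

\subsection{Problem Formulation}
Let $\cR$ be the set of reliable agents, with $|\cR|\ge2$, and let $\cB$ be the
set of Byzantine agents. The reliable agents seek the solution $\xs$ of the
structural risk minimization problem
\begin{equation}\label{SRM}
\text{SRM}:\quad
\min_{\tilde x\in\mathbb{R}^n}\ \sum_{i\in\cR}\big(f_i(\tilde x)+r_i(\tilde x)\big),
\end{equation}
where $f_i$ is differentiable and $r_i$ is closed, proper, and convex. Agent $i$
has a weight matrix $W_i\succ0$, and we write $w_i:=\lambda_{\min}(W_i)$.

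\begin{assumption}(Strong convexity)\label{A1}
For each $i\in\cR$ there is $\mu_i>0$ such that, for all $y,z$,
\[
f_i(y)-f_i(z)-\langle\nabla f_i(z),y-z\rangle\ge\tfrac{\mu_i}{2}\|y-z\|_{W_i}^2 .
\]
\end{assumption}

\begin{assumption}(General smoothness)\label{A2}
For each $i\in\cR$ there is $Q_i\succ0$ such that, for all $y,z$,
\[
f_i(y)-f_i(z)-\langle\nabla f_i(z),y-z\rangle
\ge\tfrac12\|\nabla f_i(y)-\nabla f_i(z)\|_{Q_i}^2 .
\]
\end{assumption}

Put $\mu:=\min_i\mu_i$ and $\gamma:=\mu/2$. As in \cite{Hu}, we fix vectors that
express the optimality of $\xs$:
\begin{equation}\label{psi}
\psi_i\in\nabla f_i(\xs)+\partial r_i(\xs),\qquad\sum_{i\in\cR}\psi_i=0 .
\end{equation}

\begin{remark}
The penalty threshold in \cite{Hu} is defined through the vectors $\psi_i$, so
their existence is part of the hypothesis there as well. They exist whenever the
domains of the $r_i$ share a relative interior point \cite[Theorem~23.8]{Rock}.
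Another version of \cite{Hu} adds this condition as a further assumption. All
constants that we quote are from the version with four assumptions.
\end{remark}

\subsection{Time-Varying Network Model}
At iteration $k$, agent $i$ receives a vector $x^i_{j,k}$ from each $j$ in its
current neighbor set $\mathcal N_{i,k}$. A reliable neighbor sends its state
$x_{j,k}$, and a Byzantine neighbor sends anything. Let $\cR_i$ and $\cB_i$ be
the sets of reliable and Byzantine agents that can be neighbors of $i$, so that
$\mathcal N_{i,k}\subseteq\cR_i\cup\cB_i$.

\begin{assumption}(Ergodic connectivity)\label{A3}
The graphs are undirected, and independent and identically distributed over
time. Let $\omega_{ij}\in[0,1]$ be the probability that reliable agents $i$ and
$j$ are linked. The average network on $\cR$, whose edges are the pairs with
$\omega_{ij}>0$, is connected.
\end{assumption}

The weighted incidence matrix $\Omega$ has one column for each such edge, with
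$\omega_{ij}$ in row $i$, $-\omega_{ij}$ in row $j$, and zeros elsewhere. Its
smallest nonzero singular value is denoted by $\sigma$.

\subsection{Resilient Consensus Problem Setup}
The error in \cite{Hu} is measured from the solution $x^*$ of the decentralized
resilient consensus problem
\begin{equation}\label{DRC}
\text{DRC}:\quad\min_{x=(x_i)_{i\in\cR}}\ J(x):=
\sum_{i\in\cR}\big(f_i(x_i)+r_i(x_i)\big)+\bar P(x),\qquad
\bar P(x):=\phi\sum_{i<j}\omega_{ij}\|x_i-x_j\|_p ,
\end{equation}
where $\phi>0$ is the penalty parameter. Nothing below changes if $\bar P$
counts each edge more than once.

\section{Algorithm Description}\label{algo}

\subsection{Connection to Existing Work}
The algorithm is that of \cite{Hu}, unchanged. Its gradient estimator, the form
of the Lyapunov function, and the second-moment formulas for the sketch are due
to \cite{SEGA}. Step~II of our proof is a condensed derivation of those
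formulas, joined to step-size conditions of the type in
\cite[Theorem~3.3]{SEGA}. Splitting off a gradient error by the triangle
inequality is standard for inexact proximal methods; see Schmidt, Le~Roux, and
Bach \cite[Proposition~3]{SLB}. Boundedness of the penalty subgradients is used
throughout \cite{BBJ,RSA,PLL1,PLL2,DBRO,Hu}. What we add is the observation that
all messages, together with the residual $\psi_i$, can be treated as one such
error at no cost in the theorem.

\subsection{Localized Gradient Sketching}
Agent $i$ stores a state $x_{i,k}$ and a gradient estimate $h_{i,k}$, with
arbitrary fixed initial values. It draws a sketch matrix $S_{i,k}$ with $n$ rows
and forms
\[
M_{i,k}:=S_{i,k}\big(S_{i,k}^\top W_i^{-1}S_{i,k}\big)^\dagger S_{i,k}^\top,
\qquad \Pi_{i,k}:=W_i^{-1}M_{i,k}.
\]
The pseudo-inverse rule $G^\dagger GG^\dagger=G^\dagger$ gives
$\Pi_{i,k}^2=\Pi_{i,k}$, and $M_{i,k}$ is symmetric. Thus $\Pi_{i,k}$ is an
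orthogonal projection for $\langle\cdot,\cdot\rangle_{W_i}$, and
\begin{equation}\label{proj}
\|\Pi_{i,k}z\|_{W_i}^2=\langle z,\Pi_{i,k}z\rangle_{W_i}=z^\top M_{i,k}z .
\end{equation}
With a scalar $\theta_{i,k}>0$ that is a fixed function of $S_{i,k}$, the agent
sets
\begin{equation}\label{sketch}
h_{i,k+1}=h_{i,k}+\Pi_{i,k}\big(\nabla f_i(x_{i,k})-h_{i,k}\big),\qquad
g_{i,k}=h_{i,k}+\theta_{i,k}\Pi_{i,k}\big(\nabla f_i(x_{i,k})-h_{i,k}\big).
\end{equation}

\begin{assumption}(Unbiased sketching)\label{A4}
Each $S_{i,k}$ is drawn from a fixed distribution $\mathcal D_i$, independently
of the history before iteration $k$. Moreover $\E[\theta_{i,k}M_{i,k}]=W_i$, and
$\Phi_i:=\E[\theta_{i,k}^2M_{i,k}]$ is finite.
\end{assumption}

We write $M_i:=\E[M_{i,k}]$, and $\E_k$ for expectation given the history before
iteration $k$. Assumption~\ref{A4} is the sampling model of \cite{Hu}, except
that we do not need independence between agents. Byzantine messages may depend
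on the current sketches.

\subsection{The \textit{RED-SEGA} Update}
Agent $i$ picks any subgradient $s_{ij,k}$ of $\|\cdot\|_p$ at
$x_{i,k}-x^i_{j,k}$ and computes
\begin{equation}\label{update}
x_{i,k+1}=\prox^{W_i}_{\alpha,r_i}
\big\{x_{i,k}-\alpha W_i^{-1}(g_{i,k}+\nu_{i,k})\big\},\qquad
\nu_{i,k}:=\phi\sum_{j\in\mathcal N_{i,k}}s_{ij,k}.
\end{equation}
Every entry of a subgradient of $\|\cdot\|_p$ lies in $[-1,1]$. Hence, whatever
the messages are,
\begin{equation}\label{nu}
\|\nu_{i,k}\|\le\sqrt n\,\phi\,(|\cR_i|+|\cB_i|).
\end{equation}

\section{Theoretical Analysis}\label{theory}
The two theorems below are independent of each other. Theorem~\ref{T2} contains
the whole convergence argument. Theorem~\ref{T1} serves only to restate it in
the terms of \cite{Hu}.

\subsection{Consensus Analysis}
\begin{theorem}(Consequences of the penalty threshold)\label{T1}
Let Assumptions \ref{A1} and \ref{A3} hold, and let
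\begin{equation}\label{thr}
\phi\ge\phi_{\min}:=\frac{C_p\sqrt{|\cR|}}{\sigma}\max_{i\in\cR}\|\psi_i\| .
\end{equation}
Then (a) $\|\psi_i\|\le\phi$ for all $i\in\cR$, and (b) the unique solution of
\eqref{DRC} is $x^*=(\xs,\dots,\xs)$.
\end{theorem}
\begin{IEEEproof}
See Section A of the Supplementary Material.
\end{IEEEproof}

\begin{remark}
The threshold \eqref{thr} and part (b) are \cite[Theorem~1]{Hu}, and exactness
of such penalties goes back to \cite{BBJ}. We reprove (b) by comparing objective
values, as in the classical exact penalty argument
\cite[Proposition~2.4.3]{Clarke}, so that no edge subgradients are needed.
Part (a) rests on the familiar fact that Laplacian eigenvalues do not exceed the
number of vertices \cite{AM}, which the same computation gives.
\end{remark}

\subsection{Convergence Analysis}
Let $W$, $Q$, $M$, $\tilde W$, and $\tilde\Phi$ be the block-diagonal matrices
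with blocks $W_i$, $Q_i$, $M_i$, $W_i/w_i^2$, and $\Phi_i/w_i^2$. For a constant
$c>0$, the step-size range of \cite{Hu} is
\begin{equation}\label{step}
0<\alpha\le\min\left\{
\frac{\lambda_{\min}(Q-cM)}{4\lambda_{\max}(\tilde\Phi)},\
\frac{c\,\lambda_{\min}(M)}
{\lambda_{\max}\big(\gamma cW+4(\tilde\Phi-\tilde W)\big)}\right\}.
\end{equation}
We do not need the further restriction
$c<\lambda_{\min}(Q)/(2\lambda_{\max}(M))$ imposed there. Define
$q:=1-\gamma\alpha$ and
\[
U_{i,k}:=\|x_{i,k}-\xs\|_{W_i}^2+c\alpha\|h_{i,k}-\nabla f_i(\xs)\|_{W_i}^2,
\qquad
\varepsilon_i:=\frac{\|\psi_i\|+\sqrt n\,\phi\,(|\cR_i|+|\cB_i|)}{\sqrt{w_i}} .
\]

\begin{theorem}(Linear convergence of each agent)\label{T2}
Let Assumptions \ref{A1}, \ref{A2}, and \ref{A4} and condition \eqref{step}
hold. Then $0\le q<1$, and for any $\phi>0$, any graphs, and any messages,
\begin{equation}\label{local}
\E[U_{i,k}]\le q^kU_{i,0}
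+(1-q^k)\,\frac{(1+\gamma\alpha)\,\varepsilon_i^2}{\gamma^2}
\qquad\text{for all } i\in\cR,\ k\ge0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section B of the Supplementary Material.
\end{IEEEproof}

To state the main theorem of \cite{Hu}, let $x_k:=(x_{i,k})_{i\in\cR}$ and
\[
U_k^W:=\|x_k-x^*\|_W^2+c\alpha\sum_{i\in\cR}\|h_{i,k}-\nabla f_i(\xs)\|_{W_i}^2,
\qquad
\Gamma_1:=4n\phi^2\sum_{i\in\cR}\frac{4|\cR_i|^2+|\cB_i|^2}{w_i},
\qquad
\Gamma_2:=\frac{\Gamma_1}{\mu}.
\]

\begin{corollary}(Linear convergence of the network)\label{C1}
Let Assumptions \ref{A1}--\ref{A4} and conditions \eqref{thr} and \eqref{step}
hold. Then, for all $k\ge0$,
\begin{equation}\label{global}
\E[U_k^W]\le(1-\gamma\alpha)^kU_0^W
+\frac{\tfrac12\Gamma_1\alpha+\Gamma_2}{\gamma}\big(1-(1-\gamma\alpha)^k\big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section C of the Supplementary Material.
\end{IEEEproof}

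\begin{remark}\label{Rconst}
The statement of \cite[Theorem~2]{Hu} is \eqref{global} with $\Gamma_1$ in place
of $\frac12\Gamma_1$, and with
\[
\Gamma_2^{\rm pr}:=\frac{16n\phi^2}{\mu}\sum_{i\in\cR}
\frac{(4|\cR_i|^2+|\cB_i|^2)\,\lambda_{\max}(W_i)}{w_i}
\]
in place of $\Gamma_2$. The proof there, with its two Young parameters set to
$\gamma/2$, arrives at exactly $\Gamma_2=\Gamma_1/\mu$. The printed constant
$\Gamma_2^{\rm pr}$ has an extra factor $4\lambda_{\max}(W_i)$ in the $i$-th
summand. Corollary~\ref{C1} therefore implies the printed statement whenever
$\lambda_{\max}(W_i)\ge1/4$ for all $i$, and in particular for $W_i=\mathbf I$.

This condition is only a normalization. For $t>0$, replacing
$(W_i,\alpha,c,\mu_i)$ by $(tW_i,t\alpha,c/t,\mu_i/t)$ changes neither the
iterates nor the validity of the hypotheses, so it can be met for every run of
the algorithm. Without some such condition the printed statement is false, as
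Section~\ref{example} shows.
\end{remark}

\begin{remark}
An agent that discards every message obeys \eqref{local} with the smaller value
$\varepsilon_i=\|\psi_i\|/\sqrt{w_i}$. Agents that never communicate thus
satisfy \eqref{global} too. The bound expresses stability under attack and says
nothing about a gain from cooperation, which explains why its proof can ignore
the network. The decaying step-size result \cite[Corollary~1]{Hu} does rely on
cooperation, and we do not treat it.
\end{remark}

\section{Numerical Example}\label{example}
This section shows that the bound with $\Gamma_2^{\rm pr}$ can fail. Take $n=1$,
two reliable agents, and one Byzantine agent, with all three links always
present. Let $f_i(x)=x^2/2$ and $r_i=0$. Then $\xs=0$ and $\phi_{\min}=0$, and
we take $\phi=1$. Choose $W_i=w:=1/400$ and $S_{i,k}=\theta_{i,k}=1$, so that
\[
\mu=1/w,\qquad Q_i=1,\qquad M_i=\Phi_i=w .
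\]
The constant $c=1/(4w)$ is admissible in \cite{Hu}. Condition \eqref{step} reads
$\alpha\le\min\{3w/16,\,2w\}$, and we take $\alpha=w^2$.

Start from $x_{i,0}=h_{i,0}=1$, use the subgradient $0$ of $|\cdot|$ at $0$, and
let the Byzantine agent always send $2$. Then $g_{i,k}=1$ and $\nu_{i,k}=-1$, so
nothing moves, and $U_k^W>2w$ for all $k$. On the other hand, $\Gamma_1=40/w$
and $\Gamma_2^{\rm pr}=160w$. As $k\to\infty$, the printed upper bound tends to
\[
\frac{\Gamma_1\alpha+\Gamma_2^{\rm pr}}{\gamma}=2w\,(40w+160w)=w<2w .
\]
It is therefore violated for large $k$. The right side of \eqref{global} tends
to $80w+40w^2$, in agreement with Corollary~\ref{C1}.

\section{Conclusions}\label{concl}
The linear convergence of \textit{RED-SEGA} to an error ball is a property of
each agent alone: a sketched proximal step contracts in mean square, and the
network displaces it by a bounded amount. This view gives a short proof of the
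main theorem of \cite{Hu}, with one constant corrected, and a bound for every
agent that needs no assumption on connectivity.

\section*{Supplementary Material}

\subsection*{A. Proof of Theorem \ref{T1}}
Take any $x=(x_i)_{i\in\cR}$. Let $m$ be the mean of the $x_i$, and put
$D:=(\sum_i\|x_i-m\|^2)^{1/2}$. By connectivity, the kernel of $\Omega^\top$
consists of the constant vectors. The definition of $\sigma$, applied in each
coordinate, and $\omega_{ij}\le1$ give
\begin{equation}\label{lap}
\sigma^2D^2\le\sum_{i<j}\omega_{ij}^2\|x_i-x_j\|^2
\le\sum_{i<j}\|x_i-x_j\|^2=|\cR|\,D^2 .
\end{equation}
Hence $\sigma\le\sqrt{|\cR|}$, and \eqref{thr} gives (a).

For (b), use in turn $\sum_i\psi_i=0$, the Cauchy--Schwarz inequality with
\eqref{thr}, and the first inequality in \eqref{lap}:
\[
\Big|\sum_i\langle\psi_i,x_i-\xs\rangle\Big|
=\Big|\sum_i\langle\psi_i,x_i-m\rangle\Big|
\le\frac{\phi\,\sigma D}{C_p}
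\le\frac{\phi}{C_p}\sum_{i<j}\omega_{ij}\|x_i-x_j\|\le\bar P(x).
\]
By \eqref{psi} and Assumption~\ref{A1}, it follows that
$J(x)-J(\xs,\dots,\xs)\ge\gamma\sum_i\|x_i-\xs\|_{W_i}^2$, which is (b).
\hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{T2}}
Fix $i$ and $k$. In this proof, $W,Q,M,\Phi,w,\varepsilon,\Pi,\theta$ stand for
$W_i,Q_i,M_i,\Phi_i,w_i,\varepsilon_i,\Pi_{i,k},\theta_{i,k}$, and a superscript
$+$ marks iteration $k+1$. Put
\[
u:=x_{i,k}-\xs,\qquad a:=\nabla f_i(x_{i,k})-\nabla f_i(\xs),\qquad
b:=h_{i,k}-\nabla f_i(\xs),\qquad v:=g_{i,k}-\nabla f_i(\xs).
\]
By \eqref{sketch} and Assumption~\ref{A4},
\begin{equation}\label{split}
v=\theta\Pi a+(b-\theta\Pi b),\qquad b^+=\Pi a+(b-\Pi b),\qquad \E_k[v]=a .
\end{equation}

\textbf{Step I (removing the network).}
Since $\psi_i-\nabla f_i(\xs)\in\partial r_i(\xs)$, we have
$\xs=\prox^W_{\alpha,r_i}\{\xs-\alpha W^{-1}(\nabla f_i(\xs)-\psi_i)\}$.
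Compare this with \eqref{update}. Nonexpansiveness, the triangle inequality, and
\eqref{nu} give, for every outcome,
\begin{equation}\label{I}
\|u^+\|_W\le\big\|u-\alpha W^{-1}(v+\psi_i+\nu_{i,k})\big\|_W
\le\|u-\alpha W^{-1}v\|_W+\alpha\varepsilon .
\end{equation}
The other agents play no further role.

\textbf{Step II (adding the step-size conditions).}
Let $\kappa:=4\alpha/w^2$. On the $i$-th block, the two bounds in \eqref{step}
give $\kappa\Phi+cM\preceq Q$ and $\kappa(\Phi-W)+c(W-M)\preceq qcW$. Expanding
the squares below by \eqref{proj} and using $\E[\theta M_{i,k}]=W$, we get
\begin{align*}
\E_k\big[\kappa\|\theta\Pi a\|_W^2+c\|\Pi a\|_W^2\big]
&=a^\top(\kappa\Phi+cM)\,a\le\|a\|_Q^2,\\
\E_k\big[\kappa\|b-\theta\Pi b\|_W^2+c\|b-\Pi b\|_W^2\big]
&=b^\top\big(\kappa(\Phi-W)+c(W-M)\big)\,b\le qc\|b\|_W^2 .
\end{align*}
The second line holds for any fixed vector in place of $b$, so $q\ge0$, that is,
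$\gamma\alpha\le1$. Now add the two lines and recall \eqref{split}. The terms
with $c$ sum to $c\|b^+\|_W^2$ by Pythagoras. The terms with $\kappa$ sum to at
least $\frac\kappa2\|v\|_W^2$, which is at least $2\alpha\|v\|_{W^{-1}}^2$
because $W^{-1}\preceq W/w^2$. Thus
\begin{equation}\label{II}
2\alpha\,\E_k\|v\|_{W^{-1}}^2+c\,\E_k\|b^+\|_W^2\le\|a\|_Q^2+qc\|b\|_W^2 .
\end{equation}

\textbf{Step III (contraction).}
Adding Assumption~\ref{A1} at $(y,z)=(\xs,x_{i,k})$ to Assumption~\ref{A2} at
$(y,z)=(x_{i,k},\xs)$ gives $2\langle u,a\rangle\ge2\gamma\|u\|_W^2+\|a\|_Q^2$.
Since $\E_k[v]=a$,
\[
\E_k\|u-\alpha W^{-1}v\|_W^2
\le(1-2\gamma\alpha)\|u\|_W^2-\alpha\|a\|_Q^2+\alpha^2\,\E_k\|v\|_{W^{-1}}^2 .
\]
Square \eqref{I} by means of
$(s+t)^2\le(1+\gamma\alpha)\big(s^2+t^2/(\gamma\alpha)\big)$, and insert the
last display. Because $1\le1+\gamma\alpha\le2$ and
$(1+\gamma\alpha)(1-2\gamma\alpha)\le q$, we obtain
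\[
\E_k\|u^+\|_W^2\le q\|u\|_W^2-\alpha\|a\|_Q^2+2\alpha^2\,\E_k\|v\|_{W^{-1}}^2
+(1+\gamma\alpha)\frac{\alpha\varepsilon^2}{\gamma}.
\]
Adding $\alpha$ times \eqref{II} cancels the terms in $a$ and $v$, and leaves
\[
\E_k[U_{i,k+1}]\le q\,U_{i,k}+(1-q)\,\frac{(1+\gamma\alpha)\varepsilon^2}{\gamma^2}.
\]
Taking expectations and inducting on $k$ gives \eqref{local}.
\hfill$\blacksquare$

\subsection*{C. Proof of Corollary \ref{C1}}
By Theorem~\ref{T1}(b), $U_k^W=\sum_iU_{i,k}$. Connectivity gives $|\cR_i|\ge1$,
so Theorem~\ref{T1}(a) gives $\|\psi_i\|\le\sqrt n\,\phi\,|\cR_i|$. Hence
\[
\sum_{i\in\cR}\varepsilon_i^2
\le n\phi^2\sum_{i\in\cR}\frac{(2|\cR_i|+|\cB_i|)^2}{w_i}\le\frac{\Gamma_1}{2}.
\]
Sum \eqref{local} over $i$, and note that
$(1+\gamma\alpha)\Gamma_1/(2\gamma^2)=(\frac12\Gamma_1\alpha+\Gamma_2)/\gamma$.
\hfill$\blacksquare$

\end{document}
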